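# Polynomial Scaling Without Special Structure: Neural Operator Approximations of Arbitrary Non-Markovian Families of BSDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neural operator (NO) that approximates every Lipschitz operator to accuracy $\varepsilon$ must store exponentially many bits in $1/\varepsilon$. For backward stochastic differential equations (BSDEs), uniform polynomial guarantees have required a reduction of the family to a PDE. We show that no such reduction is needed.

We consider BSDEs with random terminal time, indexed by a Lipschitz terminal function and a Lipschitz source. The forward process and the random Lipschitz generator are arbitrary. We construct one NO, with polynomially many binary trainable parameters, that approximates the solution operator of every such family uniformly in the data. Its ReLU networks have polynomial size if the generator is affine in $z$, and quasi-polynomial size in general. If the generator ranges over a finite-dimensional class, the value operator can be learned from $m$ examples at the rate $m^{-1/2+o(1)}$, and this exponent is optimal. For second-order BSDEs, exponentially many bits are necessary. The main tool is a Maurey lemma for Itô's representation theorem: the integrand of a vector-valued martingale inherits the compressibility of its terminal value, with constants independent of the dimension of that value.

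## 1 Introduction

A neural operator is trained once and then solves a whole family of equations. Whether this is economical depends on how the model grows as the error $\varepsilon$ decreases. Furuya and Kratsios [8] asked which structures in stochastic analysis make this growth polynomial. We prove that, when trainable bits or training examples are counted, being a Lipschitz BSDE is enough.

### 1.1 The Scaling Landscape: Regularity vs. Structure

#### 1.1.1 Regularity Alone: Exponential Scaling

Consider an architecture whose trainable parameters occupy $P$ bits. If it approximates all $1$-Lipschitz functionals on a ball of Lipschitz functions of $d$ variables, then $P\ge\exp(c\varepsilon^{-d})$, whatever its frozen components are [14]. Related lower bounds hold for network size [15] and for the number of training examples [13].

#### 1.1.2 Known Polynomial Regimes: Holomorphy or an Underlying PDE

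Polynomial rates are known for holomorphic operators [11] and linear elliptic equations [17]. The closest result to ours is [8]. It treats BSDEs whose forward process has a bounded predictable drift factor $\beta$, with small data and a locally polynomial nonlinearity. The generator and terminal value are chosen so that a Doléans–Dade exponential reduces the equation to an elliptic PDE free of $\beta$. In particular, the initial value $Y_0$ does not depend on $\beta$.

The polynomial rates in [9] also come from semilinear elliptic PDEs. Further approximation results concern pricing operators [1] and convex monotone semigroups [2]. For path-dependent terminal values, [5] gives a convergent operator scheme based on Wiener chaos.

#### 1.1.3 The Gap: What Happens When the Memory Does Not Cancel?

If the compensating terms in [8] are removed, the solution depends on the entire factor $\beta$. This factor has no finite description and no regularity in time or in the path. There is then no finite-dimensional state, and no time grid works for all $\beta$. To our knowledge, no sub-exponential bound was known in this setting.

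### 1.2 Main Contribution: Every Lipschitz Family Scales Polynomially

We study the family
$$
Y^a_t=g(X_\tau)+\int_{t\wedge\tau}^{\tau}\big[F_s(Y^a_s,Z^a_s)-f_0(X_s)\big]\,ds-\int_{t\wedge\tau}^{\tau}Z^a_s\,dW_s,\qquad a=(f_0,g). \tag{1}
$$
The forward process $X$, the bounded stopping time $\tau$ and the random Lipschitz generator $F$ are arbitrary.

Theorem 6 gives one NO with polynomially many trainable bits for all such $(X,\tau,F)$. Corollary 7 extends it to unbounded exit times. Theorem 8 gives the learning rate, and Proposition 10 shows that polynomial scaling fails under volatility uncertainty. The upper bounds rest on Theorem 9, which says that solving a BSDE preserves quantization exponents larger than two.

### 1.3 Organization of Paper

Section 2 fixes the setting, Section 3 defines the model, and Section 4 states the results. Sections 5 and 6 contain examples and a discussion. The proofs are in Section 7. Appendix A states the three specialized results that we quote.

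## 2 Preliminaries

### 2.1 Notation

Let $K=[0,1]^d$. Let $\mathcal X$ be the set of pairs $a=(f_0,g)$ of $1$-Lipschitz functions $K\to[-1,1]$, with the supremum norm. Lipschitz balls of any radius on any bounded set reduce to this case by extension and scaling.

The letter $H$ denotes a finite-dimensional Euclidean space. Shannon entropy and mutual information, in nats, are written $\operatorname{Ent}$ and $\operatorname{MI}$. For $\xi\in L^2(\Omega,\mathcal G;H)$, $N>0$, $p>2$ and $n\ge1$, put
$$
q_N(\xi)=\inf\big\{\|\xi-\eta\|_2:\ \eta\text{ is finite-valued and }\mathcal G\text{-measurable},\ \operatorname{Ent}(\eta)\le N\big\},
$$
$$
[\xi]_{p,n}=\max\Big\{\|\xi\|_2,\ \sup_{N\ge n}(N/n)^{1/p}q_N(\xi)\Big\}.
$$
A process on an interval $I$ is regarded as a random variable on $I\times\Omega$, with the progressive $\sigma$-field and the probability $|I|^{-1}dt\otimes\mathbb P$.

Throughout, $T\ge1$ and $0<\varepsilon<1$. The constant $C$ may change from line to line. It depends only on $d$, on the constants in Assumption 1, and on the exponents in the statement at hand. It never depends on $T$, $\varepsilon$ or $\dim H$.

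### 2.2 Structural Assumptions

**Assumption 1 (Generators).** The set $\mathfrak F$ consists of $\kappa$-Lipschitz functions $F:\mathbb R^{1+d}\to\mathbb R$ with $|F(0)|\le\kappa$. For the metric
$$\rho(F,F')=\sup_u\frac{|F(u)-F'(u)|}{1+|u|^2},$$
it has $\delta$-nets of log-cardinality at most $C_{\mathfrak F}\,\delta^{-\gamma}\log(2/\delta)$ for $0<\delta\le1$, where $\gamma\ge0$.

The net condition only defines $\gamma$, since it always holds with $\gamma=d+1$. To see this, cover the restrictions to the ball of radius $2^j$ at precision $c\delta2^j$. Each ball costs log-cardinality $C\delta^{-d-1}$, and only radii up to $C/\delta$ matter.

**Definition 2 (Environment).** An environment consists of:

- a $d$-dimensional Brownian motion $W$ and an independent $\sigma$-field $\mathcal F_0$, which together generate the augmented filtration $(\mathcal F_t)$;
- a progressive $K$-valued process $X$ and a finite stopping time $\tau$;
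- a progressive $\mathfrak F$-valued process $F$.

If $\tau\le T$, then (1) has a unique square-integrable solution, with $Y^a$ constant after $\tau$. Linearization and the usual a priori estimates [21, Chapter 4] give
$$
|Y^a_t|\le e^{CT},\qquad |Y^a_t-Y^{a'}_t|\le e^{CT}\|a-a'\|_\infty,\qquad \mathbb E\Big(\int_0^T|Z^a_t|^2dt\Big)^2\le e^{CT}. \tag{2}
$$
If the terminal value and the Lipschitz generator are changed by $\Delta\xi$ and $\Delta F$, the solution changes in $\mathcal S^2_T\times\mathcal H^2_T$ by at most
$$
e^{CT}\Big(\|\Delta\xi\|_2+\Big\|\int_0^T|\Delta F_t(Y_t,Z_t)|\,dt\Big\|_2\Big). \tag{3}
$$

By (2), $Y_t=(Y^a_t)_{a\in\mathcal X}$ has a version which is a continuous process in $C(\mathcal X)$. The **value class** $\mathcal V_T\subset C(\mathcal X)$ is the closure of the union of the supports of the laws of $Y_t$, over all $t$ and all environments with $\tau\le T$. It is compact by (2). It contains the functional $a\mapsto Y_0^a$ whenever $\mathcal F_0$ is trivial.

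The next assumption is used only when $\tau$ is unbounded. For bounded progressive $b$, let $\mathbb P^b$ be the Girsanov measure under which $W$ has drift $b$, defined on finite horizons.

**Assumption 3 (Exit times).** There are $A\ge1$ and $\lambda>\ell\ge0$ such that $y\mapsto F(y,z)-\ell y$ is nonincreasing for all $F\in\mathfrak F$ and all $z$, and
$$\mathbb P^b(\tau>t+s\mid\mathcal F_t)\le Ae^{-\lambda s}\qquad(s,t\ge0)$$
for every progressive $b$ with $|b|\le\kappa$. If $F_t(y,z)=\alpha_t(y)+z\cdot b_t$, the bound is required only for this $b$.

### 2.3 Background on Neural Networks

A network is a directed acyclic graph of affine and ReLU units, with affine outputs. Its *size* is the number of nonzero weights and biases. Size is subadditive under linear combination and composition.

## 3 A Neural Operator for Arbitrary Environments

### 3.1 The Deterministic Build

For $1/\delta\in\mathbb N$, let $\mathsf E_\delta(a)$ list the values of $f_0$ and $g$ on $K\cap\delta\mathbb Z^d$, rounded to multiples of $\delta$.

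**Definition 4 (Coded neural operator).** A coded NO with $P$ bits and size $s$ is a family
$$\Psi_\theta=\mathcal N_\theta\circ\mathsf E_\delta:\mathcal X\to\mathbb R,\qquad\theta\in\{0,1\}^P,$$
where each $\mathcal N_\theta$ is a network of size at most $s$. The map from $\theta$ to the weights is frozen, and $\theta$ is the trainable parameter.

This is a bit-encoded architecture in the sense of [14], so the lower bound of Section 1.1.1 applies to it.

### 3.2 The BSDE Build

Following [8], we turn the outputs into processes through an adapter that depends on the environment but not on the data.

**Definition 5 (Adapter).** An adapter of rank $R$ consists of progressive processes $\theta^0,\dots,\theta^R$ in $\{0,1\}^P$ and $c^1,\dots,c^R$ in $\mathbb R^d$. It produces
$$
\widehat Y^a_t=\Psi_{\theta^0_t}(a),\qquad \widehat Z^a_t=\sum_{j=1}^Rc^j_t\,\Psi_{\theta^j_t}(a).
$$

If $\mathcal F_0$ is trivial, the prediction of $a\mapsto Y_0^a$ is a single deterministic model $\Psi_\theta$.

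## 4 Main Results

Assumption 1 is in force throughout.

### 4.1 One Neural Operator for All Lipschitz Families

**Theorem 6 (Polynomial scaling in every environment).** *Let $r>d+2+\gamma$. For all $T$ and $\varepsilon$ there is a coded NO with*
$$P\le e^{CT}\varepsilon^{-r}$$
*bits with the following property. Every environment with $\tau\le T$ admits an adapter of rank $R\le e^{CT}\varepsilon^{-2r}$ such that*
$$
\sup_{a\in\mathcal X}\sup_{t\le T}|Y^a_t-\widehat Y^a_t|\le\varepsilon\quad\text{a.s.},\qquad \sup_{a\in\mathcal X}\mathbb E\int_0^T|Z^a_t-\widehat Z^a_t|^2dt\le\varepsilon. \tag{4}
$$
*The size of the NO can be taken to be:*

1. *at most $e^{CT}\varepsilon^{-r'}$, for any $r'>d+3$, if every $F\in\mathfrak F$ has the form $\alpha(y)+z\cdot b$;*
2. *at most $\exp\big(CT(T+\log(1/\varepsilon))^2\big)$ in general.*

We refer to case 1 as the *affine case*.

**Corollary 7 (Exit times).** *Fix $T$, $A$, $\lambda$ and $\ell$. There is $C'$ such that, for each $\varepsilon$, one coded NO achieves (4) for the unique bounded solution in every environment satisfying Assumption 3, with $P,R\le(2/\varepsilon)^{C'}$. Its size is at most $(2/\varepsilon)^{C'}$ in the affine case and $\exp(C'\log^3(2/\varepsilon))$ in general.*

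### 4.2 Learning an Unknown Environment

**Theorem 8 (Learning rate).** *Let $p>2+\gamma$. Let $(a_i,y_i)_{i\le m}$ be i.i.d. with any law on $\mathcal X\times\mathbb R$ such that $\mathbb E|y_1|<\infty$, and put $\mathcal R(v)=\mathbb E|v(a_1)-y_1|$. A minimizer $\hat v$ of the empirical risk over $\mathcal V_T$ satisfies*
$$\mathbb E\,\mathcal R(\hat v)-\min_{v\in\mathcal V_T}\mathcal R(v)\le e^{CT}m^{-1/p}.$$
*Conversely, let $\mathfrak F=\{0,|y|,-|y|\}$, so that $\gamma=0$. For every $m$ there is a law of $a_1$ under which every estimator has expected risk at least $c\,m^{-1/2}\log^{-3}(2m)$, for some $v\in\mathcal V_T$ and noiseless labels $y_i=v(a_i)$.*

Thus, for $\gamma=0$, the optimal exponent is $1/2$ in every dimension $d$.

### 4.3 The Underlying Principle and Its Limit

**Theorem 9 (BSDEs preserve quantization exponents).** *Let $p>2$ and $n\ge1$. Let $\iota$ be a progressive process with at most $e^n$ values. Let the maps $\Phi_i:H\times H^d\to H$ be $\kappa$-Lipschitz, with $|\Phi_i(0)|\le\kappa$. Then the solution of*
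$$Y_t=\xi+\int_t^T\Phi_{\iota_s}(Y_s,Z_s)\,ds-\int_t^TZ_s\,dW_s$$
*satisfies*
$$[Y_0]_{p,n}\le e^{CT}\big(1+[\xi]_{p,n}\big),\qquad C=C(d,\kappa,p).$$

Here $Y_0$ is an $\mathcal F_0$-measurable random vector. In our application, $\mathcal F_0$ selects one of many environments.

Next, let $B$ be the canonical process on $C([0,1])$. Let $\mathcal P$ be the set of martingale laws with $B_0=0$ and $1\le d\langle B\rangle_t/dt\le2$. The second-order BSDE with zero generator and terminal value $\xi$ has initial value $\sup_{\mathbb P\in\mathcal P}\mathbb E^{\mathbb P}\xi$.

**Proposition 10 (Exponential scaling at second order).** *Suppose that $2^P$ functions on $\mathcal X$ approximate, uniformly to accuracy $\varepsilon$, all functionals*
$$a\mapsto\sup_{\mathbb P\in\mathcal P}\mathbb E^{\mathbb P}g(X_1),$$
*where $X_1$ ranges over the $K$-valued Borel functions of $B$. Then $P\ge\exp(c\varepsilon^{-d})$ for small $\varepsilon$.*

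## 5 Examples: What the Theorems Cover

**Example 11 (Generators with $\gamma=0$).** Let $\mathfrak F=\{F(e,\cdot):e\in E\}$, where $E$ is a bounded Euclidean set and
$$|F(e,u)-F(e',u)|\le C|e-e'|(1+|u|).$$
Then $\gamma=0$, and $e_t$ may be any progressive $E$-valued process. This covers $\alpha(X_t,y)+z\cdot\beta_t$ with $\alpha$ Lipschitz, the drift-ambiguity generator $\kappa|z|$, and hedging with different bounded random rates for borrowing and lending.

**Example 12 (Itô processes).** Let $dX=\mu_t\,dt+\Sigma_t\,dW$, where $\mu$ and $\Sigma$ are bounded and progressive and $(\Sigma\Sigma^\top)_{11}$ is bounded away from zero. Stop $X$ at its exit time $\tau$ from a domain in $K$.

Itô's formula for $e^{cx_1}$, with $c$ large, bounds the conditional mean of the remaining time by a constant $m_0$ under each relevant $\mathbb P^b$. By iteration, the $k$-th conditional moment is at most $k!\,m_0^k$. Hence Assumption 3 holds when $\ell m_0<1$. This is no restriction for generators nonincreasing in $y$.

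**Example 13 (The family of [8]).** Take a filtration as in Definition 2. After the normalization in [8], and truncation of $\alpha$ outside the admissible strip, the equation there is (1) with
$$F_t(y,z)=\alpha(X_t,y)-z\cdot\beta_t.$$
The last term cancels the drift factor of $X$, and the hypotheses of [8] imply Assumption 3. Under the condition of Example 12, Corollary 7 still gives networks of polynomial size when this term is deleted, the volatility is path-dependent, and the data are large.

## 6 Discussion

### 6.1 The Mechanism

A Picard step combines Lipschitz maps, conditional expectations and Itô's representation. Conditional expectations are averages, so Maurey's sampling argument [19] applies to them. Lemmas 14 and 15 are a version, for random variables, of the theorem of Carl, Kyrezi and Pajor [3] that convex hulls preserve entropy exponents above two.

Itô's representation is not an average. Sampling it directly, by means of Lemma 20, squares the description length at each Picard step. Lemma 16 is the new step that avoids this loss. A noisy observation of the martingale determines a low-dimensional subspace, and Itô's formula for a smoothed Moreau envelope forces the integrand to lie near it.

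The static estimates in that proof follow the analysis of least squares under convex constraints [4, 18]. Eldan [6] relates Gaussian width to low-dimensional covariance in a different setting. The affine case of the size bound is an analogue, for arbitrary environments, of the multilevel Picard networks of [12].

### 6.2 Scope

The table from $\theta$ to the weights and the adapter come from existence arguments. We give no efficient training algorithm. For generators nonlinear in $z$, the numbers of bits and examples are polynomial, but we prove only quasi-polynomial network size.

We measure $Z$ in $\mathcal H^2_T$, since it can be unbounded in time in our generality; [8] obtains a time supremum. We do not claim that the exponent $d+2$ in Theorem 6 is sharp. The linear functionals in Section 7.7 show that it cannot be lowered below $d$.

## 7 Proofs

### 7.1 Quantization Under Linear Operators

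Fix $p>2$ and $n\ge1$, and write $[\,\cdot\,]=[\,\cdot\,]_{p,n}$. Since $q_N(\xi)\le\|\xi\|_2$, the bound $q_N(\xi)\le(n/N)^{1/p}[\xi]$ holds for every $N>0$. The map $q_N$ is $1$-Lipschitz in $L^2$, and subadditivity of entropy gives
$$q_{N+N'}(\xi+\xi')\le q_N(\xi)+q_{N'}(\xi').$$
We obtain the following rules.

- **(Q1)** The functional $[\,\cdot\,]$ is homogeneous and lower semicontinuous in $L^2$, and $[\xi+\xi']\le2[\xi]+2[\xi']$. It does not increase when the probability space or the $\sigma$-field is enlarged.
- **(Q2)** If $\xi$ is finite-valued and $\operatorname{Ent}(\xi)\le n$, then $[\xi]=\|\xi\|_2$.
- **(Q3)** If $\iota$ is finite-valued, $\operatorname{Ent}(\iota)\le n$, and the maps $\phi_i$ are $L$-Lipschitz with $\phi_i(0)=0$, then $[\phi_\iota(\xi)]\le2L[\xi]$.

For (Q3), use $q_N(\phi_\iota(\xi))\le Lq_{N/2}(\xi)$ when $N\ge2n$, and the bound $L\|\xi\|_2$ otherwise.

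We will also *freeze a seed*. If two nonnegative functions of a random seed have means at most $A_1$ and $A_2$, then some value of the seed makes them at most $2A_1$ and $2A_2$.

**Lemma 14 (Interpolation).** *Let $2\le p_0<p$, and let $\mathsf T$ be a linear contraction between $L^2$ spaces of Euclidean-valued random variables. Suppose that*
$$q_N(\mathsf T\eta)\le A_0(D/N)^{1/p_0}\|\eta\|_2 \tag{5}$$
*for all $N>0$, all $D\ge1$, and all finite-valued $\eta$ with $\operatorname{Ent}(\eta)\le D$. Then $[\mathsf T\xi]\le C(A_0,p_0,p)[\xi]$.*

*Proof.* Assume $[\xi]=1$. Put $\eta_0=0$ and choose $\eta_j$ with $\operatorname{Ent}(\eta_j)\le2^jn$ and $\|\xi-\eta_j\|_2\le2\cdot2^{-j/p}$. The difference $\eta_j-\eta_{j-1}$ has entropy at most $2^{j+1}n$ and norm at most $6\cdot2^{-j/p}$.

Given $N\ge n$, choose $k$ with $2^kn\le N<2^{k+1}n$. Put
$$\vartheta=\tfrac12(1-p_0/p),\qquad N_j=(1-2^{-\vartheta})\,2^{-\vartheta(k-j)}N.$$
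Then $\sum_{j=1}^kN_j\le N$. Applying (5) to each difference gives
$$
q_N(\mathsf T\xi)\le2\cdot2^{-k/p}+C\sum_{j=1}^k2^{-(1-\vartheta)(k-j)/p_0}\,2^{-j/p}\le C2^{-k/p},
$$
because $(1-\vartheta)/p_0-1/p=\vartheta/p_0>0$. ∎

**Lemma 15 (Conditional expectations).** *For every sub-$\sigma$-field $\mathcal G$, we have $[\mathbb E(\xi\mid\mathcal G)]\le C[\xi]$, where the left side uses $\mathcal G$-measurable quantizers.*

*Proof.* Let $\operatorname{Ent}(\eta)\le D$. Using an independent seed, draw $k$ conditionally independent samples from the law of $\eta$ given $\mathcal G$, and average them. Each sample has the law of $\eta$. The average therefore has conditional entropy at most $kD$ given the seed. Its mean squared distance from $\mathbb E(\eta\mid\mathcal G)$ is at most $\|\eta\|_2^2/k$.

Freezing the seed gives
$$q_{2kD}\big(\mathbb E(\eta\mid\mathcal G)\big)\le\sqrt{2/k}\,\|\eta\|_2.$$
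Thus (5) holds with $p_0=2$ and $A_0=\sqrt8$, and Lemma 14 applies. ∎

### 7.2 A Maurey Lemma for Itô's Representation

Let $I=[t_0,t_1]$ have length $h$. For $\eta\in L^2(\mathcal F_{t_1};H)$, write
$$\eta=\mathbb E(\eta\mid\mathcal F_{t_0})+\int_IZ_t\,dW_t,\qquad\mathsf Z\eta:=\sqrt h\,Z.$$
By Itô's isometry, $\mathsf Z$ is a contraction into $L^2(I\times\Omega;H^d)$.

**Lemma 16 (Quantization of the integrand).** *Let $\eta$ be finite-valued, with $\operatorname{Ent}(\eta)\le D$ and $D\ge1$. For $0<\delta\le1$,*
$$q_N(\mathsf Z\eta)\le C_d\,\delta\,\|\eta\|_2\qquad\text{when }N\ge C_d\,D\,\delta^{-2}\log(2/\delta).$$
*Consequently, $[\mathsf Z\xi]\le C[\xi]$ for every $\xi\in L^2(\mathcal F_{t_1};H)$.*

*Proof.* Assume $\|\eta\|_2=1$. Let $\eta$ take the values $v\in\mathcal A$ with probabilities $\nu_v>0$. Put $M_t=\mathbb E(\eta\mid\mathcal F_t)$ and $\zeta=\mathsf Z\eta=(\zeta^1,\dots,\zeta^d)$. Let $G$ be an independent standard Gaussian vector in $H$.

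*Step 1: a convex penalty.* Set
$$c_v=2\sqrt D\,|v|^2+D^{-1/2}\log(1/\nu_v),\qquad w=3\sqrt D.$$
Then $\mathbb Ec_\eta\le w$. By Jensen's inequality,
$$
\mathbb E\max_v\big(2\langle G,v\rangle-c_v\big)\le D^{-1/2}\log\sum_v\mathbb E\,e^{\sqrt D(2\langle G,v\rangle-c_v)}=D^{-1/2}\log\sum_v\nu_v=0.
$$

For $x\in\operatorname{conv}\mathcal A$, let $\pi(x)$ be the minimum of $\sum_v\alpha_vc_v$ over probability vectors $\alpha$ with $\sum_v\alpha_vv=x$. Put $\pi=+\infty$ elsewhere. This function is closed and convex, and
$$
\mathbb E\,\pi(M_t)\le w,\qquad \mathbb E\,\pi(x')\ge2\,\mathbb E\langle G,x'\rangle \tag{6}
$$
for every random $x'\in\operatorname{conv}\mathcal A$, however it depends on $G$.

*Step 2: the smoothed envelope.* For $\sigma>0$, let
$$\psi(o)=\min_x\big\{\tfrac12|o-x|^2+\sigma\pi(x)\big\},$$
and let $\Pi(o)$ be the minimizer. Both $\psi$ and $\frac12|\cdot|^2-\psi$ are convex, and $\nabla\psi(o)=o-\Pi(o)$. Hence $\Pi$ is $1$-Lipschitz, and its almost everywhere defined Jacobian $J$ is symmetric with $0\preceq J\preceq\mathrm{Id}$. Fix a Borel version of $J$ with these properties everywhere.

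Define the smooth function
$$U(x)=\mathbb E\,\psi(x+\sigma G)-\tfrac12\sigma^2\dim H.$$
Its Hessian is $\mathrm{Id}-\mathbb EJ(x+\sigma G)$.

Let $x\in\operatorname{conv}\mathcal A$. Using $x$ as a competitor in the minimum gives $U(x)\le\sigma\pi(x)$. With $x'=\Pi(x+\sigma G)$, expanding the square gives
$$U(x)=\tfrac12\mathbb E|x-x'|^2-\sigma\,\mathbb E\langle G,x'\rangle+\sigma\,\mathbb E\pi(x').$$
Gaussian integration by parts gives $\mathbb E\langle G,x'\rangle=\sigma\,\mathbb E\operatorname{tr}J(x+\sigma G)$. Together with (6), this yields
$$
0\le\tfrac12\mathbb E|\Pi(x+\sigma G)-x|^2+\sigma^2\,\mathbb E\operatorname{tr}J(x+\sigma G)\le U(x)\le\sigma\pi(x). \tag{7}
$$

*Step 3: the integrand lies near a small subspace.* Regard $(M,\zeta)$ as a random variable on $I\times\Omega$, and put $O=M+\sigma G$. Write $\overline{\mathbb E}$ for expectation over time, $\omega$ and the Gaussian noise.

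The martingale $M$ is continuous and stays in $\operatorname{conv}\mathcal A$. Itô's formula, (6) and (7) give
$$
\overline{\mathbb E}\sum_{i=1}^d\big\langle\zeta^i,(\mathrm{Id}-J(O))\zeta^i\big\rangle=2\,\mathbb E\big[U(\eta)-U(M_{t_0})\big]\le2\sigma w.
$$

Let $Q(o)$ be the spectral projection of $J(o)$ for the eigenvalues in $[\frac12,1]$. Then $\mathrm{Id}-Q\preceq2(\mathrm{Id}-J)$ and $\operatorname{rank}Q\le2\operatorname{tr}J$. Letting $Q$ act on each of the $d$ components, we obtain
$$
\overline{\mathbb E}\,|\zeta-Q(O)\zeta|^2\le4\sigma w,\qquad\overline{\mathbb E}\operatorname{rank}Q(O)\le2w/\sigma. \tag{8}
$$

*Step 4: the subspace carries little information.* Inequality (7) holds at every noise level $\sigma'>0$. So $M$ can be estimated from $M+\sigma'G$ with mean squared error at most $2\sigma'w$. Also, $\zeta$ and $O$ are conditionally independent given $M$. By (A1) of the appendix,
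$$
\operatorname{MI}(\zeta;O)\le\operatorname{MI}(M;O)\le\frac12\int_0^{\sigma^{-2}}2w\,s^{-1/2}\,ds=\frac{2w}\sigma. \tag{9}
$$

*Step 5: coding within the subspace.* Take $\sigma=\delta^2/w$. Let $G'$ be a further independent standard Gaussian vector in $H^d$, and put $\tilde\zeta=Q(O)(\zeta+\sigma G')$. By (8),
$$\overline{\mathbb E}\,|\zeta-\tilde\zeta|^2\le(4+2d)\,\delta^2.$$

Given $O=o$, the variable $\tilde\zeta$ is the output of a Gaussian channel of dimension $k=d\operatorname{rank}Q(o)$. Its input energy is at most $E_o=\overline{\mathbb E}(|\zeta|^2\mid O=o)$. The conditional information is zero if $k=0$. Otherwise it is at most
$$
\frac k2\log\Big(1+\frac{E_o}{k\sigma^2}\Big)\le\frac k2\log(1+\delta^{-2})+\frac{\delta^2E_o}{2\sigma^2},
$$
where we used $\log(1+x)\le\log(1+b)+x/b$ with $b=\delta^{-2}$. The chain rule, (8), (9) and $\overline{\mathbb E}|\zeta|^2\le1$ now give
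$$
\operatorname{MI}(\zeta;\tilde\zeta)\le\operatorname{MI}(\zeta;O)+\operatorname{MI}(\zeta;\tilde\zeta\mid O)\le\frac{w^2}{\delta^2}\Big(\frac52+d\log(1+\delta^{-2})\Big).
$$

Apply (A2) to $(\zeta,\tilde\zeta)$ and freeze its seed. We obtain a countably-valued function of $\zeta$ with entropy at most $C_dD\delta^{-2}\log(2/\delta)$ and squared error at most $(8+4d)\delta^2$. It is progressive because $\zeta$ is. Replacing all but finitely many of its values by zero does not increase the entropy, and changes the error arbitrarily little. This proves the first claim.

For $p_0=(2+p)/2$ we have $\delta^{-2}\log(2/\delta)\le C\delta^{-p_0}$. So (5) holds for $N\ge CD$, and it is trivial for smaller $N$. Lemma 14 gives the second claim. ∎

### 7.3 Proof of Theorem 9

Work first on an interval $I=[t_0,t_1]$ of length $h\le1$, with an $\mathcal F_{t_1}$-measurable terminal value $\xi$. For a progressive process $V$, put
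$$
\eta=\xi+\int_IV_u\,du,\qquad Z=h^{-1/2}\mathsf Z\eta,\qquad Y_t=\mathbb E\Big(\xi+\int_t^{t_1}V_u\,du\,\Big|\,\mathcal F_t\Big).
$$

The time average of $V$ is its conditional expectation on $I\times\Omega$ given $\mathcal F_{t_1}$. On $I\times I\times\Omega$, the process $Y$ is the conditional expectation of $\xi+h\mathbf 1_{\{u>t\}}V_u$ given the progressive $\sigma$-field in $(t,\omega)$. The indicator has entropy $\log2\le n$. Therefore (Q1), (Q3) and Lemmas 15 and 16 give
$$
[\eta]+[Y]+[Y_{t_0}]\le C\big([\xi]+h[V]\big),\qquad [Z]\le C\big(h^{-1/2}[\xi]+h^{1/2}[V]\big). \tag{10}
$$

Define Picard iterates by $V^0=0$ and $V^{k+1}=\Phi_\iota(Y^k,Z^k)$, where $(\eta^k,Y^k,Z^k)$ is built from $V^k$ as above. Apply (Q2) to $\Phi_\iota(0)$ and (Q3) to $\Phi_\iota-\Phi_\iota(0)$. Then
$$
[V^{k+1}]\le C\big(1+h^{-1/2}[\xi]+h^{1/2}[V^k]\big). \tag{11}
$$

Choose $h_0=h_0(d,\kappa,p)$ so that, for $h\le h_0$, the coefficient of $[V^k]$ is at most $\frac12$ and the Picard map is a $\frac12$-contraction in $L^2$. Then $[V^k]\le C(1+h^{-1/2}[\xi])$ for all $k$. By lower semicontinuity, the limit obeys the same bound. By (10), the solution satisfies $[Y_{t_0}]\le C(1+[\xi])$.

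Finally, divide $[0,T]$ into intervals of equal length $h\in[h_0/2,h_0]$ and iterate backwards. ∎

### 7.4 The Entropy of the Value Class

**Lemma 17 (Mixing environments).** *Let $v_1,\dots,v_L\in\mathcal V_T$ and $\delta>0$. There is an environment with $\tau\le T$ and an $\mathcal F_0$-measurable uniform index $i^*\in\{1,\dots,L\}$ such that $\|Y_0-v_{i^*}\|_\infty\le\delta$.*

*Proof.* For each $i$, choose an environment and a time $t_i$ for which $\{\|Y_{t_i}-v_i\|_\infty<\delta\}$ has positive probability. Condition on this $\mathcal F_{t_i}$-measurable event and restart the clock. That is, use
$$\mathcal F_{t_i+t},\qquad W_{t_i+t}-W_{t_i},\qquad X_{(t_i+t)\wedge\tau},\qquad(\tau-t_i)^+,\qquad F_{t_i+t}.$$
This is an environment, and by uniqueness its solution is $Y_{t_i+t}$. Take the disjoint union of the $L$ resulting spaces, with equal weights. ∎

For a finitely supported probability $\mu$ on $\mathcal X$, we regard the family (1) as one equation in $H=L^2(\mu)$.

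**Lemma 18 (Finite labels).** *Let $1/\delta\in\mathbb N$ and $\tau\le T$. Up to an error $e^{CT}\delta$ in $L^2(\Omega;H)$, the vector $Y_0$ is the initial value of an equation as in Theorem 9, with Lipschitz constant $C$ and*
$$n=C\delta^{-\gamma}\log(2/\delta),\qquad[\xi]_{p,n}\le1.$$
*Each value of $\xi$ is a coordinate of $\mathsf E_\delta$. Each $\Phi_i$ acts pointwise in $a$, by a network of size at most $C\delta^{-2d-2}$ in the variables $(y,z,\mathsf E_\delta(a))$.*

*Proof.* Replace $X_t$ by its nearest grid point, and the values of the data by their roundings. Replace $F_t$ by the nearest element of a $\delta$-net of $\mathfrak F$.

Then replace each net element by its piecewise affine interpolant on the standard triangulation of $[-1/\delta,1/\delta]^{1+d}$ with mesh $\delta$, composed with coordinatewise clipping. The interpolant is $\kappa\sqrt{d+1}$-Lipschitz and lies within $C\delta$ of the net element in the metric $\rho$. Its nodal functions are shifts and dilations of
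$$\big(1-\max_i(x_i)_+-\max_i(-x_i)_+\big)_+,$$
which gives the size bound.

The label $\iota_t$ records the grid point, the net element and $\mathbf 1_{\{t\le\tau\}}$. The terminal value changes by at most $C\delta$, and the generator by at most $C\delta(1+y^2+|z|^2)$. Now apply (2) and (3) for each $a$. The bound on $[\xi]$ is (Q2). ∎

Let $S_\delta\subset\mathcal X$ contain one representative for each value of $\mathsf E_\delta$. Then
$$\log|S_\delta|\le C\delta^{-d}\log(2/\delta). \tag{12}$$
By (2), replacing $a$ by its representative changes every $v\in\mathcal V_T$ by at most $e^{CT}\delta$.

**Proposition 19 (Polynomial entropy).** *Let $p>2+\gamma$ and $r>d+2+\gamma$.*

1. *For every finitely supported $\mu$, each $\varepsilon$-separated subset of $\mathcal V_T$ in $L^2(\mu)$ has log-cardinality at most $e^{CT}\varepsilon^{-p}$.*
2. *The class $\mathcal V_T$ contains an $\varepsilon$-net for the supremum norm of log-cardinality at most $e^{CT}\varepsilon^{-r}$.*

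*Proof.* Let $v_1,\dots,v_L$ be $\varepsilon$-separated in $L^2(\mu)$, and fix $p_1\in(2,p-\gamma)$. Apply Lemmas 17 and 18 with $\delta$ of order $e^{-CT}\varepsilon$, and then Theorem 9 with exponent $p_1$. We obtain a finite-valued $\eta$ such that
$$\|\eta-v_{i^*}\|_{L^2(\Omega;H)}\le\varepsilon/4,\qquad\operatorname{Ent}(\eta)\le e^{CT}n\,\varepsilon^{-p_1}\le e^{CT}\varepsilon^{-p}.$$
By Chebyshev's inequality, the $v_i$ nearest to $\eta$ is $v_{i^*}$ with probability at least $3/4$. Fano's inequality gives $\frac34\log L-\log2\le\operatorname{Ent}(\eta)$. This proves part 1.

Suppose that $\mathcal V_T$ $t$-shatters $k$ points, in the sense of (A3). There are at least $e^{k/8}$ sign patterns with pairwise Hamming distance at least $k/4$. The corresponding functionals are $t/2$-separated for the uniform measure on these points. Part 1 gives $k\le e^{CT}t^{-p}$ for $t<1$.

Rescale the class using (2), and apply (A3) on $S_\delta$ with $\delta$ of order $e^{-CT}\varepsilon$. For each $\vartheta\in(0,1)$, this gives an $\varepsilon$-net on $\mathcal X$ of log-cardinality at most
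$$e^{CT}\varepsilon^{-p}\big(\varepsilon^{-d}\log(2/\varepsilon)\big)^{1+\vartheta}.$$
Take $p$ close to $2+\gamma$ and $\vartheta$ close to zero. ∎

### 7.5 Realization by ReLU Networks

**Lemma 20 (Integrands of a partition).** *Let $A_1,\dots,A_L$ be an $\mathcal F_{t_1}$-measurable partition, and let $\chi^i$ be the Itô integrand of $\mathbf 1_{A_i}$ on $I=[t_0,t_1]$. Then $\Lambda_t=\sum_i|\chi^i_t|$ satisfies*
$$\mathbb E\int_I\Lambda_t^2\,dt\le8\log L.$$

*Proof.* Put $\nu^i_t=\mathbb P(A_i\mid\mathcal F_t)+1/L$, so that $\sum_i\nu^i_t=2$. The quantity $\sum_i\nu^i_t\log\nu^i_t$ stays in an interval of length $2\log L$. Itô's formula gives
$$\mathbb E\int_I\sum_i|\chi^i_t|^2/\nu^i_t\,dt\le4\log L.$$
Conclude by the Cauchy–Schwarz inequality. ∎

**Proposition 21 (Network size).** *For a suitable $\delta$ of order $e^{-CT}\varepsilon$, every $v\in\mathcal V_T$ is within $\varepsilon$, uniformly on $\mathcal X$, of some $\mathcal N\circ\mathsf E_\delta$ whose size is as stated in Theorem 6.*

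*Proof.* We identify a network with the function it defines on $S_\delta$.

*Step 1: reduction to mean square.* We use the majority argument from boosting [7]. Suppose that, for every probability $\mu$ on $S_\delta$, some network of size at most $s$ is within $\varepsilon/4$ of $v$ in $L^2(\mu)$. Its error then exceeds $\varepsilon/2$ on a set of measure at most $1/4$.

There are finitely many possible error sets. By the minimax theorem, some random network has error above $\varepsilon/2$ with probability at most $1/4$ at each point. Take $k$ independent copies, where $k$ is the least odd integer above $8\log|S_\delta|$. By Hoeffding's inequality, their median has error at most $\varepsilon/2$ on all of $S_\delta$ with positive probability.

A sorting network computes the median with size $Ck\log^2(2k)$. Passing from $S_\delta$ to $\mathcal X$ costs a further error $e^{CT}\delta$. It therefore suffices to work in $H=L^2(\mu)$. By Lemma 17 with $L=1$, we may replace $v$ by a random initial value $Y_0$.

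*Step 2: the affine case.* Write $F_t(y,z)=\alpha_t(y)+z\cdot b_t$. Under $\mathbb P^b$, which agrees with $\mathbb P$ on $\mathcal F_0$,
$$Y^a_t=\mathbb E^b\Big(g(X_\tau)+\int_{t\wedge\tau}^\tau\big[\alpha_u(Y^a_u)-f_0(X_u)\big]du\,\Big|\,\mathcal F_t\Big).$$
Discretize $X$ and the data as in Lemma 18. On the range allowed by (2), interpolate $\alpha_t$ with mesh $\delta$ and with nodal values rounded to multiples of $\delta$, and extend it by constants. This leaves finitely many $(\kappa+1)$-Lipschitz generators, each a network of size at most $n=e^{CT}/\delta$. The error in $Y_0$ is at most $e^{CT}\delta$.

In the definition of $q_N$, now replace $\operatorname{Ent}(\eta)$ by the expected size of a smallest network representing $\eta(\omega)$. This cost has the following properties.

- It is subadditive under linear combinations.
- Multiplication by an indicator does not increase it.
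- Composition with a generator increases it by at most $n$.
- The average of $k$ conditional samples in Lemma 15 has mean cost at most $k$ times that of $\eta$.

These are the only properties of entropy used in (Q1)–(Q3), in Lemmas 14 and 15, and in the first estimate of (10). The present equation does not involve $Z$, so Lemma 16 is not needed. The Picard argument of Section 7.3, under $\mathbb P^b$, therefore applies to this cost.

For any $p>2$, it gives a random network of expected size at most $e^{CT}n\varepsilon^{-p}$ within $\varepsilon/8$ of $v$ in $L^2(\Omega;H)$. Freeze $\omega$. By Step 1 and (12), the final size is at most $e^{CT}\varepsilon^{-p-1-d}\log(2/\varepsilon)$, as required.

*Step 3: general generators.* Use the equation of Lemma 18 and its Picard iterates from Section 7.3, with $p=3$. Let $\Delta_s(\xi)$ be the $L^2$ norm of the pointwise distance from $\xi$ to the set of networks of size at most $s$.

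Under sums, the budgets and the errors add. Applying $\Phi_\iota$ multiplies the error by at most $C$ and adds $C\delta^{-2d-2}$ to the budget. Conditional sampling gives
$$\Delta_{js}\big(\mathbb E(\xi\mid\mathcal G)\big)\le\Delta_s(\xi)+j^{-1/2}\|\xi\|_2. \tag{13}$$

We claim that every Picard variable $\eta=\eta^k$ satisfies
$$\Delta_{\Theta s}(\mathsf Z\eta)\le\Delta_s(\eta)+8\delta\qquad(s\ge1),\qquad\Theta=(e^T/\delta)^C. \tag{14}$$
Inequality (11) also holds for the norm $\|(h^{-1}\int_I|V|^2)^{1/2}\|_{L^4}$, with $\|\xi\|_4$ in place of $[\xi]$. This follows from the Doob and Burkholder–Davis–Gundy inequalities in Hilbert space. After decreasing $h_0$, we thus have $[\eta]\le A_1$ and $\|\eta\|_4\le A_1$, where $A_1=e^{CT}$.

Choose $\hat\eta$ within $\delta$ of $\eta$, with entropy at most $D=n(2A_1/\delta)^3$. Put $\varrho=(\delta/A_1)^4$. Replace by zero every value of $\hat\eta$ whose probability is below $e^{-D/\varrho}$ or whose norm exceeds $2A_1/\sqrt\varrho$. By Markov's inequality, this affects an event of probability at most $2\varrho$. By Hölder's inequality, the new $\hat\eta$ is within $3\delta$ of $\eta$. It has $L\le1+e^{D/\varrho}$ values.

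Replace each value by a network $u_i$ of size at most $s$ which is nearest up to $\delta$, and no farther away than the zero network. Then $|u_i|\le4A_1/\sqrt\varrho$. The resulting variable $\eta'$ is within $\Delta_s(\eta)+7\delta$ of $\eta$, and its integrand is $\sum_i\chi^i_t\otimes u_i$.

Sampling $j$ indices with probabilities $|\chi^i_t|/\Lambda_t$ shows that this sum is within $\Lambda_t\max_i|u_i|/\sqrt j$ of a network of size $j(s+d)$. By Lemma 20, taking $j=(e^T/\delta)^C$ proves (14).

Combining these rules, and again decreasing $h_0$ and increasing $\Theta$, gives
$$\Delta_{\Theta s}(V^{k+1})\le\tfrac12\Delta_s(V^k)+C\Delta_s(\xi)+C\delta.$$
After $k$ steps the Picard error is at most $e^{CT}2^{-k}$. Hence
$$\Delta_{\Theta^{k+1}s}(Y_{t_0})\le C\big(\Delta_s(Y_{t_1})+\delta\big)+e^{CT}2^{-k}.$$

At time $T$ we have $\Delta_1(Y_T)=0$. Iterating over at most $CT$ intervals gives error $e^{CT}(\delta+2^{-k})$ with size $\Theta^{CTk}$. Take $\delta$ of order $e^{-CT}\varepsilon$ and $k=\lceil C(T+\log(1/\varepsilon))\rceil$. Freeze $\omega$ and apply Step 1. ∎

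### 7.6 Completion of the Proofs of Theorem 6 and Corollary 7

*Proof of Theorem 6.* Let $\varepsilon_1=e^{-C_1T}\varepsilon$, with $C_1$ large. Take an $\varepsilon_1/2$-net from Proposition 19, and realize its elements to accuracy $\varepsilon_1/2$ by Proposition 21. This defines a coded NO with the stated $P$ and size, bounded by $B_0=e^{CT}$. Every element of $\mathcal V_T$ is within $\varepsilon_1$ of some $\Psi_\theta$.

Fix an environment. By continuity, almost surely $Y_t\in\mathcal V_T$ for all $t$. Let $\theta^0_t$ be the first code with $\|Y_t-\Psi_\theta\|_\infty\le\varepsilon_1$. This process is progressive and gives the first bound in (4).

Divide $[0,T]$ into intervals of equal length $h\in[\varepsilon_1/2,\varepsilon_1]$. On one such interval $I=[t_0,t_1]$, the process $Z^a$ is the integrand of $Y^a_{t_1}+\int_IV^a_u\,du$, where
$$V^a_u=\mathbf 1_{\{u\le\tau\}}\big(F_u(Y^a_u,Z^a_u)-f_0(X_u)\big).$$
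Let $\chi^\theta$ be the integrand on $I$ of $\mathbf 1_{\{\theta^0_{t_1}=\theta\}}$, and put $\widetilde Z^a=\sum_\theta\chi^\theta\Psi_\theta(a)$. Itô's isometry on each interval, followed by (2), gives
$$
\mathbb E\int_0^T|Z^a-\widetilde Z^a|^2dt\le\frac{2T\varepsilon_1^2}h+2h\,\mathbb E\int_0^T|V^a|^2dt\le\frac\varepsilon4.
$$

It remains to shorten the sum. Fix $(t,\omega)$ with $\Lambda_t=\sum_\theta|\chi^\theta_t|>0$. Sample $\theta^1,\dots,\theta^R$ with probabilities $|\chi^\theta_t|/\Lambda_t$, and put
$$c^j_t=\frac{\Lambda_t}{R}\,\frac{\chi^{\theta^j}_t}{|\chi^{\theta^j}_t|}.$$
Apply Hoeffding's inequality to each of the $d$ coordinates and each $a\in S_\delta$. It shows that some tuple satisfies
$$\sup_{a\in\mathcal X}|\widehat Z^a_t-\widetilde Z^a_t|^2\le2d\,B_0^2\Lambda_t^2\log(4d|S_\delta|)/R.$$
Selecting the first such tuple gives progressive processes. Where $\Lambda_t=0$, take $c^j_t=0$.

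Lemma 20 gives $\mathbb E\int_0^T\Lambda_t^2dt\le8PT/h$. By (12), a rank
$$R\le e^{CT}P\,\varepsilon^{-d-2}\log(2/\varepsilon)\le e^{CT}\varepsilon^{-2r}$$
suffices to make the integrated squared sampling error at most $\varepsilon/4$. This proves (4). ∎

*Proof of Corollary 7.* Here constants may also depend on $T$, $A$, $\lambda$ and $\ell$. Let $Y^{(T_1)}$ solve (1) with terminal time $\tau\wedge T_1$. Linearizing the generator gives a coefficient of $y$ at most $\ell$, and a coefficient $b$ of $z$ covered by Assumption 3. Representing the solution under $\mathbb P^b$ shows that $|Y^{(T_1)}|\le C'$, uniformly in $T_1$.

For $T_2>T_1$, the difference $Y^{(T_2)}-Y^{(T_1)}$ solves a homogeneous linear equation on $[0,T_1]$. Its terminal value is bounded by $2C'\mathbf 1_{\{\tau>T_1\}}$. Therefore
$$|Y^{(T_2)}_t-Y^{(T_1)}_t|\le2C'A\,e^{-(\lambda-\ell)(T_1-t)}.$$
By (3), the integrands converge at the same exponential rate on each fixed interval. The limit is a bounded solution. The same comparison with an arbitrary bounded solution proves uniqueness.

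Now apply Theorem 6 at accuracy $\varepsilon/4$ and horizon $T_1=T+C'\log(2/\varepsilon)$. The factor $e^{CT_1}$ is polynomial in $1/\varepsilon$. ∎

### 7.7 The Learning Rate and the Lower Bounds

*Proof of Theorem 8.* The loss is $1$-Lipschitz in the prediction. Symmetrization, contraction, Dudley's entropy bound and Proposition 19 bound the excess risk by
$$e^{CT}\Big(t+m^{-1/2}+m^{-1/2}\int_t^1u^{-p/2}\,du\Big)$$
for every $t\in(0,1]$. Take $t=m^{-1/p}$.

For the lower bound, let $k$ be minimal with $2^k\ge2m$, and put $\vartheta=1/(4k+2)$. Take $2k+2$ equally spaced points on an edge of $K$. For $u\in\{0,1\}^k$, let $g_u$ be an admissible function taking the values $\pm\vartheta,\pm\vartheta u_1,\dots,\pm\vartheta u_k$ at these points. Put $a_u=(0,g_u)$. For $s\in\{0,1\}^k$ and $-1\le j\le k+1$, each function
$$l(u)=\pm\,\vartheta\,\frac{\langle s,u\rangle-j}{2k+1}$$
equals $\int g_u\,d\nu_l$ for some probability $\nu_l$.

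Build an environment with $\tau=1$ as follows. The variable $W_{1/3}$ selects a function $l$, with a fair random sign, and a number $c\in\{0,\pm1\}$. The generator is $c|y|$ on $(\frac13,\frac23]$ and zero elsewhere. The increment $W_1-W_{2/3}$ selects $X_1$ with law $\nu_l$.

Then $Y_{2/3}=l$ and $Y_{1/3}=e^{c/3}l_+-e^{-c/3}l_-$. Hence $Y_0=\sinh(1/3)\,\mathbb E\big[c|l|\big]$. On the points $a_u$, the class $\mathcal V_T$ therefore contains $\sinh(1/3)$ times the absolutely convex hull of the functions $|l|$.

On the integers,
$$\mathbf 1_{\{t=j\}}=\tfrac12|t-j+1|-|t-j|+\tfrac12|t-j-1|.$$
So each parity $(-1)^{\langle s,u\rangle}$ is a combination of the functions $|l|$ with total absolute coefficient at most $Ck^3$. Every sign pattern on $\{0,1\}^k$ has Fourier $\ell^1$ norm at most $2^{k/2}$. Thus $\mathcal V_T$ realizes every sign pattern at a common amplitude of order $2^{-k/2}k^{-3}$.

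Draw the pattern uniformly, and draw the inputs uniformly from the $a_u$. At least half of these points are unobserved, and their signs are independent of the sample. The expected risk is at least half the amplitude. ∎

*Proof of Proposition 10.* Choose an even number $k\ge c\varepsilon^{-d}$ of $12\varepsilon$-separated points in $K$. Random selection gives a family $\mathcal U$ of at least $e^{ck}$ subsets of these points, each of size $k/2$, with pairwise intersections of size at most $3k/8$.

For $u\in\mathcal U$, let $\nu_u$ be uniform on $u$. Let $g_u$ be an admissible function equal to $12\varepsilon$ on $u$ and to zero at the other points. Then
$$\int g_u\,d\nu_u=12\varepsilon,\qquad\int g_u\,d\nu_{u'}\le9\varepsilon\quad(u'\ne u).$$
The functionals $\max_{u\in\mathcal A}\int g\,d\nu_u$, for nonempty $\mathcal A\subset\mathcal U$, are therefore $3\varepsilon$-separated.

Each has the required form. Divide $[\frac12,1]$ into intervals indexed by $\mathcal A$, and let the pathwise quadratic variation $\langle B\rangle_{1/2}$ select $u$. Every $u$ is selected almost surely under some constant volatility.

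Next, consider the increment of $B$ from time $\frac12$ until $\langle B\rangle$ has grown by a further $\frac12$. It is observed by time $1$. Under every $\mathbb P\in\mathcal P$, it is $N(0,\frac12)$ and independent of $\mathcal F_{1/2}$, by the Dambis–Dubins–Schwarz theorem. Use it to select $X_1$ with law $\nu_u$.

It follows that $2^P\ge2^{|\mathcal U|}-1$. ∎

## Appendix A Quoted Results

**(A1) Information and estimation [10].** Let $M$ be a square-integrable Euclidean random vector, and let $G$ be an independent standard Gaussian vector. Then
$$\operatorname{MI}(M;\sqrt t\,M+G)=\frac12\int_0^t\mathbb E\big|M-\mathbb E(M\mid\sqrt s\,M+G)\big|^2\,ds.$$

**(A2) Strong functional representation [16, Theorem 1 and (1)].** Let $(\zeta,\tilde\zeta)$ take values in Polish spaces and have finite mutual information $\mathsf i$, measured in bits. There are a seed $\Xi$ independent of $\zeta$ and a measurable map $\phi$ such that $(\zeta,\phi(\zeta,\Xi))$ has the law of $(\zeta,\tilde\zeta)$. Given $\Xi$, the variable $\phi(\zeta,\Xi)$ is discrete, with conditional entropy at most $\mathsf i+\log_2(\mathsf i+1)+4$ bits.

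**(A3) Entropy in the supremum norm [20, (1.4)].** A class *$t$-shatters* a set if there is a level function $b$ such that, for each subset, some member of the class is at most $b$ on the subset and at least $b+t$ on the rest of the set. Consider a class of functions bounded by $1$ on a finite set $S$, and let $0<t<\frac12$ and $0<\vartheta<1$. Every subfamily that is $t$-separated in the supremum norm has log-cardinality at most $Ck\log^{1+\vartheta}(2|S|/t)$. Here $k$ is the largest size of a $c\vartheta t$-shattered set, and $c,C$ are absolute constants.
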